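\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sfE}{{\sf E}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Score-based causal discovery under non-Gaussianity:\\ a short proof of pairwise consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the recovery of a causal directed acyclic graph (DAG) from a linear structural equation model whose errors are non-degenerate Gaussian scale mixtures. Chaudhuri, Bhattacharya and Ni showed that, in the large-sample limit, the mean absolute residual risk strictly prefers the true weighted DAG to every competitor, cyclic or not. We give a short, elementary proof under the same first-moment assumption. It rests on the fact that the expected length of a random vector is at least the length of its mean. Applied to one residual at a time, this removes the random scales before any determinant is taken, and it also yields the strict inequality. No random matrix, equality case of Hadamard's inequality, or identifiability theorem is needed. Finally, the proof finds all minimizers of the limiting risk among real matrices, and shows that the zero-diagonal convention left implicit in the original statement cannot be dropped.
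\end{abstract}

\section{Introduction}

Observational data from a linear Gaussian model generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. With independent non-Gaussian errors, the DAG itself is identifiable \cite{shimizu2006}, by the theory of independent component analysis (ICA) \cite{comon1994}. A score-based method needs more than identifiability: one fixed score must single out the true graph although the error laws are unknown. If the score is optimized over real matrices \cite{zheng2018}, with cycles penalized rather than forbidden \cite{ng2020}, cyclic competitors matter as well.

A Laplace working likelihood provides such a score when the errors are Gaussian scale mixtures. Chaudhuri, Bhattacharya, Sarkar and Ni \cite{lewis} established this for acyclic competitors. Chaudhuri, Bhattacharya and Ni \cite[Theorem~1]{marcedes} included cyclic ones in the pairwise consistency theorem behind their method MARCEDES. Both works obtain strictness from the equality case of Hadamard's inequality; see \cite[Section~4.2]{lewis} and \cite[Appendix~A.2]{marcedes}. The latter proof, which is the only one of the full theorem known to us, applies that inequality to a random matrix built from independent copies of the latent scales. It concludes by citing the identifiability of linear non-Gaussian models.

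Two other lines of work are close to our argument. In source separation, Pham \cite{pham2000} built contrast functions from the superadditive scale functionals of Huber \cite{huber1985}. The pattern of a bound for each row followed by a determinant bound comes from that literature. In probability, Averkamp and Houdr\'e \cite[Proposition~2.6]{averkamp2003} and Eskenazis, Nayar and Tkocz \cite[Theorem~3]{ent2018} compared moments of weighted sums of identically distributed Gaussian mixtures. Their theorem contains the non-strict form of our row bound when all errors have the same law. We need unequal laws and strictness, and prove the bound directly.

\paragraph{Our contributions.}
\begin{itemize}
    \item We prove the pairwise consistency theorem of \cite{marcedes} from one short lemma about a single residual. The only results quoted are the strong law of large numbers, the Cauchy--Schwarz inequality, and Hadamard's inequality for a deterministic matrix.
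    \item We determine, for every real matrix, whether its limiting excess risk is positive or zero. This makes precise the diagonal convention under which the original statement holds.
\end{itemize}

\section{Problem formulation}

\subsection{Structural equation model}

We use the notation of \cite{marcedes}. Let $[p]=\{1,\dots,p\}$, let $\circ$ be the entrywise product, and let $\|\cdot\|$ be the Euclidean norm. The $j$th row of a matrix $A$ is written $A_j^T$. A \emph{scaled permutation matrix} has exactly one nonzero entry in each row and each column.

The observations $X^{(1)},X^{(2)},\dots$ are independent copies of a random vector $X\in\bR^p$ obeying the structural equation model
\begin{equation}\label{eq:sem}
    X=\cB X+\epsilon .
\end{equation}
The graph of $\cB$ has an edge $k\to j$ whenever $\cB_{jk}\neq0$, and is assumed to be a DAG. Thus $\cB$ is strictly triangular in a causal order, so it has zero diagonal and $\det(I-\cB)=1$.

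\paragraph{Scale mixtures of Gaussians.}
The errors are independent, non-degenerate Gaussian scale mixtures. Since only their joint law matters, we may write
\begin{equation}\label{eq:smg}
    \epsilon_j=\sigma_jZ_j,\qquad Z_j\sim\mathrm N(0,1),\qquad j\in[p],
\end{equation}
where $\sigma_1,\dots,\sigma_p,Z_1,\dots,Z_p$ are independent, and each $\sigma_j$ is positive and not almost surely constant.

\subsection{Mean absolute residual risk}

A candidate $B\in\bR^{p\times p}$ with $\det(I-B)\neq0$ receives the score
\begin{equation}\label{eq:Ln}
    L_n(B)=-\log|\det(I-B)|+\sum_{j\in[p]}\log\Bigg(\frac1n\sum_{i\in[n]}\big|X_j^{(i)}-B_j^TX^{(i)}\big|\Bigg),
\end{equation}
and all other candidates receive $L_n(B)=+\infty$. By \eqref{eq:sem}, the residuals are linear combinations of the true errors:
\begin{equation}\label{eq:W}
    (I-B)X=W\epsilon,\qquad\text{where}\quad W=(I-B)(I-\cB)^{-1}\quad\text{and}\quad\det W=\det(I-B).
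\end{equation}

\section{Proposed argument}

The following is Theorem~1 of \cite{marcedes}, together with a complete description of the cases of equality.

\begin{theorem}[pairwise consistency]\label{thm:main}
Assume \eqref{eq:sem} and \eqref{eq:smg}, with $m_j:=\sfE|\epsilon_j|<\infty$ for all $j\in[p]$. For every $B\in\bR^{p\times p}$,
\[
    L_n(B)-L_n(\cB)\to\delta(B,\cB)\qquad\text{almost surely},
\]
where $\delta(B,\cB)=+\infty$ if $\det(I-B)=0$, and otherwise
\begin{equation}\label{eq:delta}
    \delta(B,\cB)=-\log|\det W|+\log\prod_{j\in[p]}\frac{\sfE|W_j^T\epsilon|}{\sfE|\epsilon_j|}.
\end{equation}
Moreover:
\begin{enumerate}
    \item[(i)] $\delta(B,\cB)\geq0$, with equality if and only if $W$ is a scaled permutation matrix;
    \item[(ii)] $\delta(B,\cB)>0$ for every $B\neq\cB$ with zero diagonal, cyclic or not.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} gives the full proof.

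\paragraph{The diagonal convention.}
As printed, \cite[Theorem~1]{marcedes} asserts $\delta(B,\cB)>0$ for every real $B\neq\cB$. Read literally, this fails at $B=2\cB-I$. There $I-B=2(I-\cB)$, the factors of $2$ cancel in \eqref{eq:Ln}, and $L_n(B)=L_n(\cB)$ for all $n$. A zero diagonal is evidently intended, since that paper regresses each variable on the others and its algorithm sets the diagonal to zero. Part (ii) is this intended statement. Part (i) shows that nothing is lost, because it proves the printed inequality for every real matrix for which it is true.

\paragraph{Averaging the scales first.}
Let $\sigma=(\sigma_1,\dots,\sigma_p)^T$ and $m=(m_1,\dots,m_p)^T$. Given $\sigma$, each residual is Gaussian, so its absolute mean is a constant times the expected length of a vector. The core of the proof is the line
\[
    \prod_{j\in[p]}\sfE|W_j^T\epsilon|
    =\prod_{j\in[p]}\sqrt{2/\pi}\;\sfE\|W_j\circ\sigma\|
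    \;\overset{\text{Jensen}}{\geq}\;\prod_{j\in[p]}\|W_j\circ m\|
    \;\overset{\text{Hadamard}}{\geq}\;|\det W|\prod_{j\in[p]}m_j .
\]
If a residual involves two errors, then the direction of $W_j\circ\sigma$ is random, and the first inequality is strict. This is the whole role of non-Gaussianity.

\paragraph{Comparison with the earlier proof.}
The proof in \cite{marcedes} takes a determinant first and averages afterwards, which requires three lemmas. The first introduces $p$ independent copies of $\sigma$ and computes an expected determinant by expansion over permutations. That step disappears here. The second applies Hadamard's inequality to the random matrix and analyzes equality, which means deciding when a bilinear form in two copies of $\sigma$ vanishes almost surely. Here strictness is decided within one row, and orthogonality of rows never enters. The third appeals to the identifiability of linear non-Gaussian models. We only read off the diagonal of $I-B=W(I-\cB)$. This last step is the elementary observation by which Shimizu et al.\ \cite{shimizu2006} fix the row order of an ICA solution, and we include its proof.

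\section{Discussion}

The limiting excess risk is a sum of two nonnegative terms, one from Jensen's inequality and one from Hadamard's. The first alone is positive at every incorrect zero-diagonal candidate with finite risk, which is why the second needs no analysis.

The proof also shows which assumptions matter. Independence and non-degeneracy of the scales serve only to ensure that no ratio $\sigma_k/\sigma_\ell$, $k\neq\ell$, is almost surely constant. Under that weaker condition, with $\sigma$ independent of $(Z_1,\dots,Z_p)\sim\mathrm N(0,I)$, Theorem~\ref{thm:main} holds with the same proof. This admits one Gaussian error; for acyclic competitors, any number of Gaussian errors is treated in \cite{lewis}. It also admits errors with dependent variances, a setting studied in source separation \cite{kawanabe2005}.

Like the original theorem, ours concerns the unpenalized risk with $p$ fixed. It makes no claim about the penalized MARCEDES estimator or the algorithm that computes it.

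{\small
\begin{thebibliography}{99}

\bibitem{averkamp2003}
R.~Averkamp and C.~Houdr\'e.
Wavelet thresholding for non-necessarily Gaussian noise: idealism.
\emph{Annals of Statistics}, 31:110--151, 2003.

\bibitem{marcedes}
A.~Chaudhuri, A.~Bhattacharya, and Y.~Ni.
MARCEDES: Score-based causal discovery under non-Gaussianity with continuous optimization.
arXiv:2609.30643, 2026.

\bibitem{lewis}
A.~Chaudhuri, A.~Bhattacharya, B.~Sarkar, and Y.~Ni.
Consistent DAG selection for Bayesian causal discovery under model misspecification.
arXiv:2508.00993, 2025, revised 2026.

\bibitem{comon1994}
P.~Comon.
Independent component analysis, a new concept?
\emph{Signal Processing}, 36:287--314, 1994.

\bibitem{ent2018}
A.~Eskenazis, P.~Nayar, and T.~Tkocz.
Gaussian mixtures: entropy and geometric inequalities.
\emph{Annals of Probability}, 46:2908--2945, 2018. arXiv:1611.04921.

\bibitem{hadamard1893}
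J.~Hadamard.
R\'esolution d'une question relative aux d\'eterminants.
\emph{Bulletin des Sciences Math\'ematiques}, 17:240--246, 1893.

\bibitem{huber1985}
P.~J. Huber.
Projection pursuit.
\emph{Annals of Statistics}, 13:435--475, 1985.

\bibitem{kawanabe2005}
M.~Kawanabe and K.-R. M\"uller.
Estimating functions for blind separation when sources have variance dependencies.
\emph{Journal of Machine Learning Research}, 6:453--482, 2005.

\bibitem{ng2020}
I.~Ng, A.~Ghassami, and K.~Zhang.
On the role of sparsity and DAG constraints for learning linear DAGs.
In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{pham2000}
D.-T. Pham.
Blind separation of instantaneous mixture of sources based on order statistics.
\emph{IEEE Transactions on Signal Processing}, 48:363--375, 2000.

\bibitem{shimizu2006}
S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen, and A.~Kerminen.
A linear non-Gaussian acyclic model for causal discovery.
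\emph{Journal of Machine Learning Research}, 7:2003--2030, 2006.

\bibitem{zheng2018}
X.~Zheng, B.~Aragam, P.~Ravikumar, and E.~P. Xing.
DAGs with NO TEARS: Continuous optimization for structure learning.
In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\end{thebibliography}
}

\appendix

\section{Theoretical results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Hadamard's inequality \cite{hadamard1893} states that $|\det A|\leq\prod_{j}\|A_j\|$ for every real square matrix $A$. We need one lemma besides, under the assumptions of the theorem.

\begin{lemma}\label{lem:row}
For every nonzero $w\in\bR^p$,
\[
    \sfE|w^T\epsilon|\geq\|w\circ m\|>0,
\]
and the first inequality is strict if $w$ has at least two nonzero entries.
\end{lemma}

\begin{proof}
Put $V=\sqrt{2/\pi}\,(w\circ\sigma)$. Given $\sigma$, the variable $w^T\epsilon$ is $\mathrm N(0,\|w\circ\sigma\|^2)$, so $\sfE|w^T\epsilon|=\sfE\|V\|$. Likewise $m_k=\sqrt{2/\pi}\,\sfE\sigma_k>0$, so $\sfE V=w\circ m\neq0$. With $u=\sfE V/\|\sfE V\|$, the Cauchy--Schwarz inequality gives
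\[
    \sfE|w^T\epsilon|=\sfE\|V\|\geq\sfE[u^TV]=\|w\circ m\|.
\]
Equality forces $V=\|V\|u$ almost surely. If also $w_kw_\ell\neq0$ for some $k\neq\ell$, then $V_k/V_\ell=u_k/u_\ell$, so $\sigma_k$ is almost surely a constant multiple of $\sigma_\ell$. Being independent of $\sigma_\ell$, it is then independent of itself and hence constant, contrary to assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Almost surely $L_n(\cB)$ is finite, so all claims are immediate when $\det W=\det(I-B)=0$. Let $W$ be invertible. Each $\sfE|W_j^T\epsilon|$ is finite by the triangle inequality and positive by Lemma~\ref{lem:row}. In view of \eqref{eq:W}, the strong law of large numbers, applied to the averages in $L_n(B)$ and $L_n(\cB)$, gives the limit \eqref{eq:delta}.

\smallskip
(i) By Lemma~\ref{lem:row}, and Hadamard's inequality for $A=W\diag(m)$,
\[
    \prod_{j\in[p]}\sfE|W_j^T\epsilon|\;\geq\;\prod_{j\in[p]}\|W_j\circ m\|\;\geq\;|\det W|\prod_{j\in[p]}m_j ,
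\]
that is, $\delta(B,\cB)\geq0$. By the same lemma, the first inequality is strict unless each row $j$ of $W$ has a single nonzero entry $W_{j,\pi(j)}$. In that case $\pi$ is a permutation, because $W$ is invertible. Both ends of the display then equal $\prod_j|W_{j,\pi(j)}|\prod_jm_j$, so $\delta(B,\cB)=0$.

\smallskip
(ii) Let $B$ have zero diagonal and $\delta(B,\cB)=0$. With $\pi$ as above, the $(j,j)$ entry of $I-B=W(I-\cB)$ reads
\[
    1=W_{j,\pi(j)}\,(I-\cB)_{\pi(j),j}.
\]
Hence, whenever $\pi(j)\neq j$, we have $\cB_{\pi(j),j}\neq0$, so $j\to\pi(j)$ is an edge of the true DAG. A nontrivial cycle of $\pi$ would thus be a directed cycle of that DAG. So $\pi$ is the identity, and the display gives $W_{jj}=1$ for all $j$. Therefore $W=I$, that is, $B=\cB$.
\end{proof}

\end{document}
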